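\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}
\numberwithin{equation}{section}

\begin{document}
\title[The Relatedness Test for Random Strings]{The Relatedness Test for Random Strings: Exact Power and Error Exponents at Weak Homology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60K35; Secondary 60C05, 60F10, 60H15, 62F05}
\keywords{Sequence alignment, hypothesis testing, directed polymers, KPZ equation, large deviations.}

\begin{abstract}
The fluctuation of alignment scores is studied in order to learn how well related strings can be told from unrelated ones. We solve this testing problem in the limit of weak relatedness. Both strings are i.i.d.\ over a finite alphabet and have length of order $n$. Under the alternative they are linked by a hidden alignment, drawn from a fixed renewal process with exponential tails, and the law of an aligned pair has chi-square divergence $\epsilon^2$ from independence. All parameters are known. We show that a consistent test exists if and only if $n\epsilon^4\to\infty$. Let $t$ be $n\epsilon^4$ times an explicit constant. When $t$ converges, the likelihood ratio converges in law to the normalized solution of the stochastic heat equation at time $t$, which determines the best power at every level. When $\epsilon\to0$ and $t\to\infty$, at arbitrary rates, we find the optimal trade-off between the two error exponents. In particular, the smallest total error is $\exp(-(1+o(1))t/(36\sqrt3))$. For bounded $t$, by contrast, relatedness moves the optimal alignment score of a fixed scoring function by only $o(\sqrt n)$. This last result assumes that the limiting score is differentiable in the ratio of the two lengths, as it is at all but countably many ratios.
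\end{abstract}

\maketitle

\section{Introduction}

Fix a finite alphabet $\mathcal A$ and two strings $x=x_1\ldots x_n$ and $y=y_1\ldots y_m$ over it. Write $(i,j)<(i',j')$ when $i<i'$ and $j<j'$. An \emph{alignment} is a chain
$$\pi=\{z_1<z_2<\dots<z_k\}$$
of lattice points in $[1,n]\times[1,m]$. It pairs $x_i$ with $y_j$ for each $(i,j)\in\pi$, and it pairs every other letter with a gap symbol $g$. A \emph{scoring function} $S$ assigns a real number to each pair of symbols. The score $S_\pi(x,y)$ is the sum of these numbers over all the pairs, and the \emph{optimal alignment score} is $\max_\pi S_\pi(x,y)$.

The main use of this score is to decide whether two sequences have a common ancestor. If they do, the letters descending from the same ancestral letter form an unobserved \emph{historical alignment}, and the two letters in each of its pairs are correlated. If they do not, the sequences are modelled as independent. This test motivates the work of Amsalu, Hauser and Matzinger \cite{AHM}. They point out that its power depends on the fluctuation of the score, and give a criterion, checkable by simulation, under which the variance is of order $n$. That order was conjectured by Waterman \cite{Wa} and proved for strongly biased binary strings in \cite{LM}. Chv\'atal and Sankoff \cite{CS} had predicted a smaller one. It is also remarked in \cite{AHM} that the linear order is unexpected, since solvable last passage models have cube-root fluctuations.

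In this paper we take up the testing problem itself. How weak a relationship can be detected, with what probability of error, and does the optimal alignment score detect it? The most powerful test is based on the likelihood ratio $Z_n$, which is a sum over alignments instead of a maximum.

{\footnotesize For instance, the strings $AC$ and $AG$ have six alignments. Suppose that an alignment with $k$ pairs has prior weight $w^k$, and that an aligned pair shows the letters $a,b$ with $r_{ab}$ times the probability that two independent letters do. The likelihood ratio is then
$$\frac{1+w(r_{AA}+r_{AG}+r_{CA}+r_{CG})+w^2r_{AA}r_{CG}}{1+4w+w^2}.$$
Optimal alignment with the log-likelihood scoring function keeps only the largest of the six terms in the numerator.\par}

\smallskip
We take i.i.d.\ letters and a historical alignment generated by a fixed renewal process with exponential tails. This includes the models behind linear and affine gap penalties. Let $\epsilon$ measure the dependence within an aligned pair. If the historical alignment were known, a length of order $\epsilon^{-2}$ would suffice for detection. We prove that the true order is $\epsilon^{-4}$, and that for $\epsilon\to0$ the problem is governed by one number $t$, proportional to $n\epsilon^4$. For fixed $t$, the limit of $\ln Z_n$ is given by the Kardar--Parisi--Zhang (KPZ) equation at time $t$. Letting $t$ grow afterwards produces Tracy--Widom fluctuations of order $t^{1/3}$. So the cube-root order does occur for two i.i.d.\ strings over a fixed alphabet, in the statistic of the best test. Our main result gives the exact error exponents whenever $\epsilon\to0$ and $t\to\infty$. Finally, under a differentiability assumption on the limiting score, the optimal alignment score of a fixed scoring function carries no signal on the scale $\sqrt n$ as long as $t$ is bounded.

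The relation between similarity detection and directed polymers was proposed by Hwa and L\"assig \cite{HL}. The closest rigorous work is by Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ}, who found the threshold $n^{-1/4}$ for a random path hidden in a planar array of independent Gaussian variables. For strings, tests of relatedness in the presence of deletions are used in trace reconstruction \cite{HPP}, and Jeong and Pernice \cite{JP} study the partition function that arises from the deletion channel. For polymers in an independent environment, convergence to the KPZ equation is due to Alberts, Khanin and Quastel \cite{AKQ1}; see also \cite{CSZ}. The order of the free energy at weak disorder was found up to a logarithmic factor by Lacoin \cite{La}, and its exact asymptotics by Nakashima \cite{Na}.

We use the chaos expansion of \cite{AKQ1} and the idea of coarse-graining a fractional moment from \cite{CV,La,Na}. The theorems in those papers do not apply here, because our environment has $nm$ sites but only $n+m$ independent letters. The explicit constants come from the results of Amir, Corwin and Quastel \cite{ACQ} and of Das and Tsai \cite{DT} on the continuum equation.

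\section{Details of the results}

Let $p=(p_a)_{a\in\mathcal A}$ be a fixed probability vector with positive entries. Let $q$ be a law on $\mathcal A^2$, different from $p\otimes p$, whose marginals both equal $p$. Define $\epsilon>0$ and $\kappa$ by
$$q(a,b)=p_ap_b\bigl(1+\epsilon\kappa(a,b)\bigr),\qquad \sum_{a,b}p_ap_b\,\kappa(a,b)^2=1.$$
Thus $\epsilon^2$ is the chi-square divergence of $q$ from $p\otimes p$. We have $|\kappa|\le1/\min_ap_a$ and
\begin{equation}\label{centred}
\sum_ap_a\kappa(a,b)=0\quad\text{for all }b,\qquad \sum_bp_b\kappa(a,b)=0\quad\text{for all }a.
\end{equation}
The law $q$, and with it $\epsilon$ and $\kappa$, may depend on $n$.

Under $\bP$, let $\tau_0=(0,0),\tau_1,\tau_2,\ldots$ be a random walk whose step $(\xi,\xi')$ has a fixed law on $\{1,2,\ldots\}^2$. We assume throughout that $\bE e^{c(\xi+\xi')}<\infty$ for some $c>0$, and that each of the steps $(1,1)$, $(2,1)$ and $(1,2)$ has positive probability. Put
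$$\bar\mu=(\mu,\mu')=(\bE\xi,\bE\xi'),\qquad \rho=\frac{\mu'}{\mu},\qquad v=\Var(\mu\xi'-\mu'\xi),\qquad \sigma^2=\frac v{\mu^3}.$$
We observe $X=X_1\ldots X_n$ and $Y=Y_1\ldots Y_m$ with $m=\lfloor\rho n\rfloor$. A symmetric step law gives $m=n$. To obtain the historical alignment $\pi$, condition the walk to visit $(n+1,m+1)$, and keep its points that lie strictly between the origin and this endpoint. The two hypotheses are as follows.
\begin{itemize}
\item Under $P_0$, all letters are independent with law $p$.
\item Under $P_1$, given $\pi$, the pairs $(X_i,Y_j)$ with $(i,j)\in\pi$ have law $q$, the remaining letters have law $p$, and these pairs and letters are independent.
\end{itemize}
Each string by itself has the same law under both hypotheses. Write $\kappa_z=\kappa(X_i,Y_j)$ for $z=(i,j)$. The likelihood ratio is
$$Z_n=\frac{dP_1}{dP_0}=\bE\Bigl[\,\prod_{z\in\pi}(1+\epsilon\kappa_z)\Bigm|\tau\text{ visits }(n+1,m+1)\Bigr].$$
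A test is a function $\phi(X,Y)\in[0,1]$, the probability of declaring the strings related. Its two error probabilities are $E_0\phi$ and $E_1(1-\phi)$. The minimum of their sum is
$$\Err_n=E_0\min(Z_n,1).$$
Our results are expressed through the \emph{effective length}
\begin{equation}\label{tn}
t_n=\frac{n\epsilon^4}{\mu v}.
\end{equation}

To describe the limit, let $W$ be white noise on $[0,1]\times\R$, and set
$$D_k=\{((s_1,x_1),\ldots,(s_k,x_k)):0<s_1<\dots<s_k<1,\ x_1,\ldots,x_k\in\R\}.$$
Let $\psi_k$ be the joint density at $x_1,\ldots,x_k$ of a standard Brownian bridge at times $s_1,\ldots,s_k$, and define
\begin{equation}\label{cont}
\cZ_t=1+\sum_{k\ge1}t^{k/4}\int_{D_k}\psi_k\,dW^{\otimes k}.
\end{equation}
For $t>0$ this variable has the law of $\sqrt{2\pi t}\,u(t,0)$, where $u$ solves the stochastic heat equation $\partial_tu=\frac12\partial_x^2u+u\dot W$ with a unit point mass at the origin as initial condition. The logarithm of $u$ is the solution of the KPZ equation, and the distribution of $\cZ_t$ is known explicitly \cite{ACQ}.

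\begin{theorem}\label{window}
Suppose that $n\to\infty$ and $t_n\to t\in[0,\infty)$. Then $Z_n$ converges in distribution to $\cZ_t$ under $P_0$, and $\Err_n\to E\min(\cZ_t,1)$. For every level $\alpha\in(0,1)$,
$$\max\{E_1\phi:E_0\phi\le\alpha\}\longrightarrow\inf_{c\ge0}\bigl(c\alpha+E(\cZ_t-c)^+\bigr).$$
\end{theorem}

By Lemma \ref{she}(a), it follows that under $P_0$ the variable $(\ln Z_n+t/24)/(t/2)^{1/3}$ converges to the GUE Tracy--Widom law if we let first $n\to\infty$ and then $t\to\infty$. The next theorem needs no such order of limits.

\begin{theorem}\label{exponents}
Suppose that $\epsilon\to0$ and $t_n\to\infty$. Then for every $s\in(0,1)$,
\begin{equation}\label{renyi}
\frac1{t_n}\ln E_0Z_n^s\longrightarrow\frac{s^3-s}{24}.
\end{equation}
Put $I_0(s)=s^3/12$ and $I_1(s)=(1-s)^2(1+2s)/24$. There are tests with
$$E_0\phi\le e^{-(I_0(s)+o(1))t_n},\qquad E_1(1-\phi)\le e^{-(I_1(s)+o(1))t_n},$$
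and every sequence of tests satisfies at least one of the two reverse inequalities. In particular,
\begin{equation}\label{chernoff}
\Err_n=\exp\Bigl(-(1+o(1))\frac{t_n}{36\sqrt3}\Bigr).
\end{equation}
\end{theorem}

Since $n$ may grow arbitrarily fast compared with $1/\epsilon$, the theorem also describes the exponential rates as $n\to\infty$ for a fixed law $q$, up to a relative error that vanishes with $\epsilon$. The two theorems together locate the threshold, with no assumption that $\epsilon$ is small.

\begin{corollary}\label{threshold}
As $n\to\infty$, we have $\Err_n\to0$ if and only if $n\epsilon^4\to\infty$, and $\Err_n\to1$ if and only if $n\epsilon^4\to0$.
\end{corollary}

We now turn to the optimal score $L_n(S)=\max_\pi S_\pi(X,Y)$. Let $e(i,j)$ be the expected optimal score of independent strings of lengths $i$ and $j$. By superadditivity, the limit
$$\lambda_S(x,y)=\lim_{k\to\infty}\frac{e(\lfloor kx\rfloor,\lfloor ky\rfloor)}k$$
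exists, and it is concave and homogeneous. Hence $\lambda_S(1,\cdot)$ is differentiable outside a countable set.

\begin{theorem}\label{blind}
Let $S$ be a scoring function, not depending on $n$, such that $\lambda_S(1,\cdot)$ is differentiable at $\rho$. If $t_n$ stays bounded as $n\to\infty$, then
$$\sup_f\bigl|E_1f(L_n(S))-E_0f(L_n(S))\bigr|=o(\sqrt n),$$
where the supremum is over all $1$-Lipschitz functions $f:\R\to\R$.
\end{theorem}

Suppose that the variance of $L_n(S)$ under $P_0$ is of order $n$, as in the conclusion of \cite{AHM}. Under the assumptions of Theorem \ref{blind}, relatedness then shifts the mean by a vanishing fraction of a standard deviation. If the standardized score also has a continuous limit law under $P_0$, it has the same limit under $P_1$, and the power of a test that compares it with a threshold tends to the level of that test. This holds for every fixed $t$, however small the error of the best test may be. We have not verified differentiability at $\rho=1$, so for strings of equal length Theorem \ref{blind} is conditional. Theorems \ref{window} and \ref{exponents} and Corollary \ref{threshold} need no such assumption.

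The ideas behind the proofs are these. The variables $\kappa_z$ are far from independent, but their products along chains are orthonormal, and their sums over boxes of size $n\times\sqrt n$ are nearly Gaussian. This is enough for Theorem \ref{window}. For Theorem \ref{exponents} we cut the historical alignment into blocks of effective length $T$. Once the rough position of each block is fixed, different blocks can be made to use disjoint sets of letters. Fixing these positions costs a factor $e^{o(T)}$ per block, which does not affect the exponents. For Theorem \ref{blind} we shift $Y$ by a large multiple of $\sqrt n$. This hardly changes the optimal score, while it decorrelates the likelihood ratio.

\section{Proof of Theorem \ref{window}}

Under $P_0$ we regard $X$ and $Y$ as infinite i.i.d.\ strings. The letters $c$ and $C$ denote positive constants which may change from line to line. Let $G(z)$ be the probability that $\tau$ visits $z$. The estimates on $G$ that we need are in Lemma \ref{green} of the Appendix.

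For lattice points $a<b$ with $G(b-a)>0$, let $\bE_{a,b}$ refer to the walk started at $a$ and conditioned to visit $b$, and let $\pi$ be the set of its points strictly between $a$ and $b$. For a set $R$ of lattice points, put
$$Z_{a,b}^R=\bE_{a,b}\prod_{z\in\pi\cap R}(1+\epsilon\kappa_z).$$
We omit $R$ when it is the whole open rectangle between $a$ and $b$. Expanding the product gives
\begin{equation}\label{chaos}
Z_{0,b}^R=1+\sum_{k\ge1}\epsilon^k\sum_{\substack{0<z_1<\dots<z_k<b\\z_1,\ldots,z_k\in R}}\Psi(z_1,\ldots,z_k)\,\kappa_{z_1}\cdots\kappa_{z_k},
\end{equation}
where
$$\Psi(z_1,\ldots,z_k)=\frac{G(z_1)G(z_2-z_1)\cdots G(b-z_k)}{G(b)}.$$

The products $\kappa_{z_1}\cdots\kappa_{z_k}$, indexed by chains, are \emph{orthonormal} in $L^2(P_0)$. Indeed, the factors of one product use different letters, so the product has norm one. A chain is determined by its two coordinate projections. Given two different chains, some letter therefore occurs in only one of the two products, and averaging over that letter gives zero by \eqref{centred}.

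In this section $b=(N,N')$, where $N\to\infty$ and $N'-\rho N=O(\sqrt N)$. Constants may depend on the bound in the last condition. We rescale a point $z=(i,j)$ to
$$\hat z=\Bigl(\frac iN,\frac{j-\rho i}{\sigma\sqrt N}\Bigr).$$
There are asymptotically $\sigma N^{3/2}$ rescaled points per unit area.

\begin{lemma}\label{tails}
For all large $N$ and all $k\ge1$,
\begin{equation}\label{l2}
N^{-k/2}\sum_{0<z_1<\dots<z_k<b}\Psi(z_1,\ldots,z_k)^2\le\frac{C^k}{\Gamma((k+1)/2)}.
\end{equation}
For every $k$ and $\eta>0$ there is a compact set $\mathcal K\subset D_k$ such that, for large $N$, the chains with $(\hat z_1,\ldots,\hat z_k)\notin\mathcal K$ contribute at most $\eta$ to the left side.
\end{lemma}

\begin{proof}
By Lemma \ref{green}, $G(b)^{-2}\le CN$ and $G(i,j)\le Ci^{-1/2}$. Since $\sum_jG(i,j)\le1$, we also have $\sum_jG(i,j)^2\le Ci^{-1/2}$.

Fix the first coordinates $\Delta_0,\ldots,\Delta_k\ge1$ of the increments of $0,z_1,\ldots,z_k,b$. The largest of them, say $\Delta_r$, is at least $N/(k+1)$. Bound the corresponding factor $G^2$ by $C\sqrt{(k+1)/N}\,\Delta_r^{-1/2}$, and sum freely over the second coordinates of the other $k$ increments. This gives
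\begin{equation}\label{dirichlet}
\sum\Psi^2\le C^k\sqrt N\sum_{\Delta_0+\dots+\Delta_k=N}\ \prod_{r=0}^k\Delta_r^{-1/2}.
\end{equation}
The number $\Delta^{-1/2}$ is at most a constant times the coefficient of $x^{\Delta-1}$ in $(1-x)^{-1/2}$. The last sum is therefore at most $C^k$ times the coefficient of $x^{N-k-1}$ in $(1-x)^{-(k+1)/2}$. For $k<N$ that coefficient is
$$\frac{\Gamma(N-(k+1)/2)}{\Gamma((k+1)/2)\,\Gamma(N-k)}\le\frac{N^{(k-1)/2}}{\Gamma((k+1)/2)}.$$
This proves \eqref{l2}.

Now fix $k$ and $0<\delta<1/(k+1)$. Restrict the sum in \eqref{dirichlet} to the terms in which some $\Delta_r\le\delta N$. Bounding the factor of the largest increment by $\sqrt{(k+1)/N}$ and summing the others freely shows that these chains contribute at most $C_k\sqrt\delta$ to \eqref{l2}. For the remaining chains,
$$\Psi^2\le C_{k,\delta}N^{-k/2}G(z_1)G(z_2-z_1)\cdots G(z_k-z_{k-1}).$$
If a point $(i,j)$ of the chain has $|j-\rho i|>kM\sqrt N$, then one of these $k$ increments satisfies the same inequality with $M$ in place of $kM$. Kolmogorov's maximal inequality for the first $N$ centred steps $\xi'-\rho\xi$ gives
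$$\sum_{j:|j-\rho i|>M\sqrt N}G(i,j)\le CM^{-2}\qquad(i\le N).$$
Such chains therefore contribute at most $C_{k,\delta}M^{-2}$. Choose $\delta$ small and then $M$ large.
\end{proof}

For a finite linear combination $f$ of indicators of bounded rectangles with closure in $(0,1)\times\R$, put
$$W_N(f)=(\sigma N^{3/2})^{-1/2}\sum_zf(\hat z)\kappa_z.$$
The next lemma shows that the two strings generate a two-dimensional white noise.

\begin{lemma}\label{clt}
Under $P_0$, any finite collection of the variables $W_N(f)$ converges jointly in distribution to the corresponding variables $W(f)$.
\end{lemma}

\begin{proof}
By linearity it is enough to treat one $f$. Write $W_N(f)=\sum_{i\le N}U_i$, where $U_i$ collects the terms with first coordinate $i$. Only indices $j$ with $|j-\rho i|\le C\sqrt N$ occur in $U_i$. Given $X_i$, its terms are independent, centred, and bounded by $CN^{-3/4}$. Hence $E_0U_i^4\le CN^{-2}$.

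Given $Y$, the variables $U_i$ are independent and centred, and $\sum_iE_0[U_i^4|Y]\to0$ in mean. Consider the conditional variance $\sum_iE_0[U_i^2|Y]$. Its mean is a Riemann sum which tends to $\int f^2$. Its terms with indices $i$ and $i'$ are independent when $|i-i'|>C\sqrt N$, so its variance is at most $CN\cdot N^{1/2}\cdot N^{-2}$. Thus it converges to $\int f^2$ in probability. Lyapunov's central limit theorem, applied conditionally on $Y$, completes the proof.
\end{proof}

For $0\le\theta<1/2$, define $\cZ_t^\theta$ by \eqref{cont} with $\psi_k$ replaced by
$$\psi_k^\theta=\psi_k\one\{\theta<s_1,\ s_k<1-\theta\}.$$
Thus $\cZ_t^\theta$ is the conditional expectation of $\cZ_t$ given the noise between times $\theta$ and $1-\theta$. We shall need the case $\theta>0$ in the next section.

\begin{lemma}\label{conv}
Suppose that $N\epsilon^4/(\mu v)\to t\in[0,\infty)$. Let $R$ be a product of two integer intervals whose lower and upper corners, divided by $N$, converge to $\theta(1,\rho)$ and $(1-\theta)(1,\rho)$. Then under $P_0$ the variables $Z_{0,b}^R$ are bounded in $L^2$ and converge in distribution to $\cZ_t^\theta$.
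\end{lemma}

\begin{proof}
By orthonormality and \eqref{l2}, the series \eqref{chaos} is bounded in $L^2$, and its tail is small uniformly in $N$. So we may keep finitely many values of $k$.

Passing to a subsequence, assume that $\hat b\to(1,y)$. The shear $(s,x)\mapsto(s,x+sy)$ preserves the law of white noise. We may thus define $\psi_k$ by a Brownian bridge from $0$ to $y$ without changing the law of $\cZ_t^\theta$. By Lemma \ref{green},
$$(\mu\sigma\sqrt N)^k\,\Psi(z_1,\ldots,z_k)-\psi_k(\hat z_1,\ldots,\hat z_k)\longrightarrow0$$
uniformly on compact subsets of $D_k$. On such a subset, the condition $z_1,\ldots,z_k\in R$ becomes $\theta<s_1$, $s_k<1-\theta$, apart from a vanishing proportion of the points. Note also that
$$\frac{\epsilon\,(\sigma N^{3/2})^{1/2}}{\mu\sigma\sqrt N}=\Bigl(\frac{N\epsilon^4}{\mu v}\Bigr)^{1/4}\longrightarrow t^{1/4}.$$

Approximate $\psi_k^\theta$ in $L^2(D_k)$ by a finite sum $h=\sum c_B\one_{B_1\times\dots\times B_k}$, where the $B_r$ are bounded rectangles and each product has closure in $D_k$. The time intervals of $B_1,\ldots,B_k$ are separated. For large $N$, every tuple with $\hat z_r\in B_r$ for all $r$ is therefore a chain between $0$ and $b$. By orthonormality, convergence of Riemann sums, and the second part of Lemma \ref{tails}, the $L^2$ distance between the $k$th term of \eqref{chaos} and
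$$t^{k/4}\sum c_B\,W_N(\one_{B_1})\cdots W_N(\one_{B_k})$$
has upper limit at most $t^{k/4}\|\psi_k^\theta-h\|_2$. By Lemma \ref{clt}, these polynomials converge, jointly in $k$, to the same polynomials in $W$. The latter are the Wiener integrals of $t^{k/4}h$, because the $B_r$ are disjoint. Let $\|\psi_k^\theta-h\|_2\to0$.
\end{proof}

Taking $b=(n+1,m+1)$ and $\theta=0$ proves the convergence of $Z_n$, and hence that of $\Err_n$. By the Neyman--Pearson lemma, the largest power at level $\alpha$ is $\inf_{c\ge0}(c\alpha+E_0(Z_n-c)^+)$, and the infimum may be restricted to $c\le1/\alpha$. The functions $c\mapsto E_0(Z_n-c)^+$ are $1$-Lipschitz, and they converge to $E(\cZ_t-c)^+$ because $Z_n$ is bounded in $L^2$. So the infima converge, and Theorem \ref{window} is proved.

\section{Proof of Theorem \ref{exponents}}

Fix $s\in(0,1)$ and write $\Lambda(s)=(s^3-s)/24$. By Lemma \ref{she}(b),
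\begin{equation}\label{lyap}
E\cZ_T^s=e^{T\Lambda(s)+o(T)}\qquad(T\to\infty).
\end{equation}
In the next two lemmas we fix a large integer $T$, take the limit of the theorem, and let $T\to\infty$ at the end. The constants $c,C$ do not depend on $T$. Lemma \ref{conv} implies convergence of the moments of order $s$. Since it holds along every sequence, this convergence is uniform over endpoints with $|N'-\rho N|\le M\sqrt N$, for each fixed $M$.

\begin{lemma}\label{lower}
We have $\liminf t_n^{-1}\ln E_0Z_n^s\ge\Lambda(s)$.
\end{lemma}

\begin{proof}
Put $K=\lfloor t_n/T\rfloor$ and $H=(n+1)/K$. Then $H\to\infty$ and $H\epsilon^4/(\mu v)\to T$. Consider the sequences $a_0,\ldots,a_K$ with $a_0=0$, $a_K=(n+1,m+1)$ and
$$a_k=(i_k,j_k),\qquad i_k=\lfloor kH\rfloor,\qquad |j_k-\rho i_k|\le\sqrt H\qquad(0<k<K).$$
The events that the conditioned walk visits all points of such a sequence are disjoint for different sequences. By Lemma \ref{green}, their total probability is at least
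$$\frac{(\sqrt H)^{K-1}(c/\sqrt H)^K}{G(a_K)}\ge c_1^K,$$
with $c_1>0$ independent of $T$. Given one of these events, the average of $\prod_{z\in\pi}(1+\epsilon\kappa_z)$ over the walk is
$$\prod_{k=1}^KZ_{a_{k-1},a_k}\prod_{k=1}^{K-1}(1+\epsilon\kappa_{a_k}).$$
These factors use disjoint sets of letters, so they are independent under $P_0$. We have $E_0(1+\epsilon\kappa_z)^s\to1$, and $E_0Z_{a_{k-1},a_k}^s\to E\cZ_T^s$ uniformly. Concavity of $x\mapsto x^s$ now gives
$$E_0Z_n^s\ge\bigl(\tfrac12c_1E\cZ_T^s\bigr)^K$$
for large $n$. The lemma follows from \eqref{lyap}.
\end{proof}

For the opposite inequality we cannot afford to fix the block endpoints exactly, since their number of possible positions tends to infinity as $\epsilon\to0$. We fix them only roughly and leave unobserved the letters near the ends of each block. During the unobserved steps the walk largely forgets its exact starting point. The same device separates the letters used by different blocks.

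\begin{lemma}\label{upper}
We have $\limsup t_n^{-1}\ln E_0Z_n^s\le\Lambda(s)$.
\end{lemma}

\begin{proof}
Let $z^*=(n+1,m+1)$. For an event $A$ depending on the walk, put
$$Z(A)=\frac1{G(z^*)}\,\bE\Bigl[\one_A\one\{\tau\text{ visits }z^*\}\prod_{r:\,0<\tau_r<z^*}(1+\epsilon\kappa_{\tau_r})\Bigr].$$
Fix $\eta\in(0,1/4)$, and set
$$\ell=\lceil v\epsilon^{-4}\rceil,\qquad K=\lfloor(1-2\eta)t_n/T\rfloor.$$
Thus $\ell$ steps make one unit of effective length, and $\ell\to\infty$. Let $F$ be the event that the first coordinate of $\tau_{KT\ell}$ is at most $(1-\eta)n$. The mean of this coordinate is $(1-2\eta+o(1))n$. By Jensen's inequality, Cram\'er's bound and Lemma \ref{green},
\begin{equation}\label{Fc}
E_0Z(F^c)^s\le\bigl(\bP(F^c)/G(z^*)\bigr)^s\le e^{-c_\eta n}.
\end{equation}
This is negligible, because $n/t_n\to\infty$.

\emph{Step 1: labels.} For $0\le k<K$, block $k$ consists of the steps from time $kT\ell$ to time $(k+1)T\ell$. Taking integer parts coordinatewise, let
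$$\iota_k=\Bigl\lfloor\frac{\tau_{kT\ell}-kT\ell\bar\mu}{\sqrt\ell}\Bigr\rfloor\in\mathbb Z^2,\qquad d_k=\iota_{k+1}-\iota_k.$$
Call block $k$ \emph{good} if
$$|d_k|\le T^2\qquad\text{and}\qquad|\tau_{kT\ell+\ell}-\tau_{kT\ell}-\ell\bar\mu|\le T^{2/3}\sqrt\ell,$$
and \emph{bad} otherwise. The \emph{label} of the block records $d_k$ and whether the block is good.

Fix all $K$ labels, and let $A$ be the event that they occur. We may assume that $A\cap F\cap\{\tau\text{ visits }z^*\}$ has positive probability. The labels confine $\tau_{kT\ell}$ to a deterministic square $Q_k$ of side $\sqrt\ell$. Choose a lattice point $c_k\in Q_k$. For a good block, let $R_k$ be the set of lattice points in the rectangle with corners
$$c_k+2\ell\bar\mu\qquad\text{and}\qquad c_k+(T-1)\ell\bar\mu.$$
When $\ell$ is large, every walk in $A$ satisfies
\begin{equation}\label{between}
\tau_{kT\ell+\ell}<z<\tau_{(k+1)T\ell}\qquad\text{for all }z\in R_k.
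\end{equation}
In particular, different rectangles $R_k$ have disjoint projections on each axis.

\emph{Step 2: discarding letters.} Let $\mathcal G$ be generated by the letters whose indices lie in these projections. Fix a walk in $A$. By \eqref{centred}, conditioning on $\mathcal G$ replaces a factor $1+\epsilon\kappa_z$ by $1$ unless both of its letters are retained. By \eqref{between}, a point of the walk with both letters retained lies in one of the $R_k$. On $F$, the conditional probability of visiting $z^*$, given the first $KT\ell$ steps, is at most $C_\eta G(z^*)$ by Lemma \ref{green}. Applying the Markov property at the start of each block, from the last block to the first, we obtain
\begin{equation}\label{markov}
E_0[Z(A\cap F)\,|\,\mathcal G]\le C_\eta\prod_{k=0}^{K-1}\max_{a\in Q_k}U_k(a).
\end{equation}
Here $U_k(a)$ is an expectation over block $k$ started at $a$. For a bad block it is the probability of the prescribed label. For a good block it is the expectation of the indicator of that label times the product of $1+\epsilon\kappa_z$ over the points $z$ of the walk in $R_k$.

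\emph{Step 3: bad blocks.} Bernstein's inequality gives, for large $\ell$, the bound $U_k(a)\le w(d_k)$, where
$$w(d)=\begin{cases}Ce^{-cT^{4/3}}&\text{if }|d|\le T^2,\\ Ce^{-c|d|}&\text{if }|d|>T^2.\end{cases}$$
In the first case the first $\ell$ steps deviate from their mean by more than $T^{2/3}\sqrt\ell$. In the second case the $T\ell$ steps of the block deviate by at least $(|d|-2)\sqrt\ell$. For large $T$,
\begin{equation}\label{bad}
\sum_{d\in\mathbb Z^2}w(d)^s\le e^{-T}.
\end{equation}

\emph{Step 4: good blocks.} Let $b_k$ be a lattice point nearest to $c_{k+1}+\ell\bar\mu$, and put $V_k=Z_{c_k,b_k}^{R_k}$. We claim that for large $\ell$, and for all values of the letters,
\begin{equation}\label{dom}
\max_{a\in Q_k}U_k(a)\le e^{CT^{2/3}}V_k.
\end{equation}
Consider a possible trajectory $\omega$ of the block between its times $\ell$ and $T\ell$, compatible with the label and the starting point $a$. Say that $\omega$ runs from $x$ to $y$, and that its steps have probability $\bP(\omega)$. Its weight in $U_k(a)$ is $\bP(\tau_\ell=x-a)\bP(\omega)$. The walk from $c_k$ conditioned to visit $b_k$ follows $\omega$ during the same times with probability
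$$\bP(\tau_\ell=x-c_k)\,\bP(\omega)\,\frac{G(b_k-y)}{G(b_k-c_k)}.$$
By \eqref{between}, in both cases the points of the walk in $R_k$ are exactly those of $\omega$. It is therefore enough to compare the two weights.

We have $|a-c_k|\le2\sqrt\ell$ and $|x-a-\ell\bar\mu|\le T^{2/3}\sqrt\ell$. For fixed $T$ and large $\ell$, the local limit theorem \eqref{llt} thus gives
$$\bP(\tau_\ell=x-a)\le e^{CT^{2/3}}\bP(\tau_\ell=x-c_k).$$
Since $y\in Q_{k+1}$, we have $|b_k-y-\ell\bar\mu|\le3\sqrt\ell$. Lemma \ref{green} gives $G(b_k-y)\ge c/\sqrt\ell$ and $G(b_k-c_k)\le C/\sqrt\ell$. Summing over $\omega$ proves \eqref{dom}.

The variables $V_k$ use disjoint sets of letters and are independent under $P_0$. After a translation, Lemma \ref{conv} applies to each of them with $t=T+1$ and $\theta=2/(T+1)$. Together with Lemma \ref{she}(c), this shows that for large $\ell$,
\begin{equation}\label{good}
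E_0V_k^s\le C\,E\cZ_{T+1}^s.
\end{equation}

\emph{Step 5: summing over labels.} By conditional Jensen, $E_0Z(A\cap F)^s$ is at most the $s$th moment of the left side of \eqref{markov}. There are at most $CT^4$ good labels for a block. Using $(\sum_ix_i)^s\le\sum_ix_i^s$ and \eqref{Fc}, \eqref{markov}--\eqref{good}, we find
$$E_0Z_n^s\le e^{-c_\eta n}+C_\eta\Bigl(CT^4e^{CT^{2/3}}E\cZ_{T+1}^s+e^{-T}\Bigr)^K.$$
By \eqref{lyap}, and since $\Lambda(s)>-1$, the expression in brackets is $e^{T\Lambda(s)+o(T)}$. Take logarithms, divide by $t_n$ and pass to the limit. Then let $T\to\infty$ and $\eta\to0$.
\end{proof}

Lemmas \ref{lower} and \ref{upper} prove \eqref{renyi}. The statements about tests follow by the usual change of measure. Observe that
$$I_0(s)=s\Lambda'(s)-\Lambda(s),\qquad I_1(s)=-(1-s)\Lambda'(s)-\Lambda(s).$$
For $\phi=\one\{\ln Z_n>t_n\Lambda'(s)\}$ we have
$$E_0\phi\le e^{-st_n\Lambda'(s)}E_0Z_n^s,\qquad E_1(1-\phi)\le e^{(1-s)t_n\Lambda'(s)}E_0Z_n^s,$$
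which are the required upper bounds.

For the converse, let $Q$ be the law with density $Z_n^s/E_0Z_n^s$ relative to $P_0$. Markov's inequality and \eqref{renyi}, used at exponents slightly above and below $s$, show that $t_n^{-1}\ln Z_n\to\Lambda'(s)$ in $Q$-probability. Hence there are events $B_n$ with $Q(B_n)\to1$ on which
$$\frac{dP_0}{dQ}=e^{-(I_0(s)+o(1))t_n},\qquad\frac{dP_1}{dQ}=e^{-(I_1(s)+o(1))t_n}.$$
For any test $\phi$ and large $n$, one of $E_Q[\phi\one_{B_n}]$ and $E_Q[(1-\phi)\one_{B_n}]$ is at least $1/3$. This gives one of the two reverse inequalities. At $s=1/\sqrt3$ we have $I_0=I_1=1/(36\sqrt3)$, which yields \eqref{chernoff}. Theorem \ref{exponents} is proved.

\begin{proof}[Proof of Corollary \ref{threshold}]
Suppose that $n\epsilon^4\to\infty$. Keep each letter of $Y$ independently with probability $r$, and replace the others by fresh letters of law $p$. This preserves $P_0$, and it changes $\epsilon$ into $r\epsilon$ under $P_1$. Choose $r$ so that $r\epsilon=\min(\epsilon,n^{-1/8})$. Theorem \ref{exponents} applies to the modified strings and gives $\Err_n\to0$.

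Along a subsequence on which $t_n\to t<\infty$, Theorem \ref{window} gives $\Err_n\to E\min(\cZ_t,1)$. This limit is $1$ for $t=0$. For $t>0$ it lies in $(0,1)$, because $\cZ_t$ is nonnegative, has mean one and is not constant. Both equivalences follow by passing to subsequences.
\end{proof}

\section{Proof of Theorem \ref{blind}}

Write $L(i,j)$ for the optimal score of $X_1\ldots X_i$ and $Y_1\ldots Y_j$, so that $e(i,j)=E_0L(i,j)$. Changing, inserting or deleting one letter alters the optimal score by at most a constant. Hence $e$ is Lipschitz, and the Efron--Stein inequality bounds the variance of $L(i,j)$ under $P_0$ by $C(i+j)$. By homogeneity, $\lambda=\lambda_S$ is differentiable at $(1,\rho)$. Denote its gradient there by $(\beta_1,\beta_2)$, so that $\beta_1+\rho\beta_2=\lambda(1,\rho)$.

The first step adapts a familiar path-crossing argument from last passage percolation.

\begin{lemma}\label{increment}
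If $h\to\infty$ and $h=o(n)$, then
$$E_0\bigl|L(n,m+h)-L(n,m)-\beta_2h\bigr|=o(h).$$
\end{lemma}

\begin{proof}
Represent alignments by lattice paths with steps $(1,0)$, $(0,1)$ and $(1,1)$. These steps form a planar graph, so a path from $(0,0)$ to $(i,j+1)$ shares a vertex with any path from $(0,1)$ to $(i,j)$. Exchange the tails of two optimal paths at this vertex and take expectations. The result is
$$e(i,j+1)+e(i,j-1)\le2e(i,j).$$
Thus $e$ is concave in its second argument, and likewise in its first. Its unit increments therefore lie between its difference quotients over distance $\eta n$ on either side. Letting $n\to\infty$ and then $\eta\to0$, we see that whenever $(i,j)/n\to(1,\rho)$,
\begin{equation}\label{grad}
e(i+1,j)-e(i,j)\to\beta_1,\qquad e(i,j+1)-e(i,j)\to\beta_2.
\end{equation}

Put $D=L(n,m+h)-L(n,m)-\beta_2h$. By \eqref{grad}, $E_0D=o(h)$. Fix an integer $M>1/\rho$, and let $z=(n+Mh,m+\lfloor\rho Mh\rfloor)$. Let $L_1$ and $L_2$ be the optimal scores from $(n,m)$ to $z$ and from $(n,m+h)$ to $z$. Concatenation of alignments gives
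$$L(z)-L(n,m)-L_1\ge(D+\beta_2h+L_2-L_1)^+.$$
In $L^1$ we have $L_1/h\to\lambda(M,\rho M)$ and $L_2/h\to\lambda(M,\rho M-1)$. By \eqref{grad}, the left side has expectation $o(h)$. Consequently
$$\limsup h^{-1}E_0D^+\le|\lambda(M,\rho M)-\lambda(M,\rho M-1)-\beta_2|.$$
The right side tends to zero as $M\to\infty$. Since $|D|=2D^+-D$, the lemma follows.
\end{proof}

For a function $F$ of $(X_1\ldots X_n,Y_1\ldots Y_m)$, let $F^{(h)}$ be the same function evaluated at $(X_1\ldots X_n,Y_{h+1}\ldots Y_{h+m})$. Write $L=L_n(S)$. Apply Lemma \ref{increment} to the strings and to their reversals. It shows that both $L$ and $L^{(h)}$ differ from $L(n,m+h)-\beta_2h$ by $o(h)$ in $L^1$. As $|L^{(h)}-L|\le Ch$, we obtain
\begin{equation}\label{shift}
\|L^{(h)}-L\|_2=o(h).
\end{equation}
Here and below, norms refer to $P_0$.

We now average over shifts, in the spirit of \cite{BKS}. Fix $\eta>0$. Since $t_n$ is bounded, Lemma \ref{tails} provides a constant $M$ and a decomposition
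$$Z_n-1=V+V',\qquad\|V\|_2\le C,\qquad\|V'\|_2\le\eta,$$
for all large $n$. Here $V$ consists of the terms of \eqref{chaos} whose chains are nonempty and lie in the strip $|j-\rho i|\le M\sqrt n$. Let $h=\lceil3M\sqrt n\rceil$. The variables $V^{(rh)}$, $r\ge1$, involve disjoint sets of chains and are therefore orthogonal. For every fixed $K$,
\begin{equation}\label{average}
\Bigl\|\frac1K\sum_{r=1}^K\bigl(Z_n^{(rh)}-1\bigr)\Bigr\|_2\le\frac C{\sqrt K}+\eta.
\end{equation}

Let $f$ be $1$-Lipschitz, and put $F=f(L)-f(E_0L)$, so that $\|F\|_2\le C\sqrt n$. Shift invariance of $P_0$, followed by \eqref{shift}, gives
\begin{align*}
E_1f(L)-E_0f(L)&=\frac1K\sum_{r=1}^KE_0\bigl[F^{(rh)}(Z_n^{(rh)}-1)\bigr]\\
&=E_0\Bigl[F\cdot\frac1K\sum_{r=1}^K\bigl(Z_n^{(rh)}-1\bigr)\Bigr]+o(\sqrt n),
\end{align*}
uniformly in $f$. By \eqref{average}, the last expectation is at most $C(K^{-1/2}+\eta)\sqrt n$ in absolute value. Letting $K\to\infty$ and $\eta\to0$ proves Theorem \ref{blind}.

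\section{The case of the DNA alphabet}

Take $\mathcal A=\{A,C,G,T\}$ with equally likely letters. Suppose that the two letters of an aligned pair agree with probability $1/4+\Delta$, and that all mismatches are equally likely. Then
$$\epsilon^2=\frac{\Delta^2}{1/4}+\frac{\Delta^2}{3/4}=\frac{16}3\Delta^2.$$
Let $\xi$ and $\xi'$ be independent, each equal to $i$ with probability $(1-\delta)\delta^{i-1}$, where $0<\delta<1$ is fixed. A proportion $\delta$ of the letters is then aligned with gaps. The likelihood ratio is a constant multiple of $\sum_\pi\exp S_\pi(X,Y)$, for the scoring function
$$S(a,b)=\ln\frac{q(a,b)}{p_ap_b}+2\ln(1-\delta),\qquad S(a,g)=S(g,a)=\ln\delta.$$
It can be computed by dynamic programming with $O(n^2)$ arithmetic operations. We have $\rho=1$, $\mu=1/(1-\delta)$ and $v=2\delta/(1-\delta)^4$, so \eqref{tn} becomes
$$t_n=\frac{128\,(1-\delta)^5}{9\,\delta}\,n\Delta^4.$$

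The table gives, for $\delta=0.1$, the approximate length at which $t_n=1$. It also gives the length at which $(1-\delta)n\epsilon^2=1$, which is the corresponding scale when the historical alignment is known. These are evaluations of the asymptotic scales, not error bounds for finite $n$.
$$
\begin{array}{|c|c|c|}
\hline
\text{identity of aligned letters}&\text{alignment known}&\text{alignment hidden}\\\hline
30\%&83&1.9\times10^3\\\hline
27\%&520&7.4\times10^4\\\hline
26\%&2100&1.2\times10^6\\\hline
\end{array}
$$
In the Jukes--Cantor model with $d$ substitutions per site, $\Delta=\frac34e^{-4d/3}$. With $\delta$ held fixed, Corollary \ref{threshold} places the limit of detection at $d=\frac3{16}\ln n+O(1)$. With a known alignment it lies at $d=\frac38\ln n+O(1)$. To leading order, not knowing where the gaps are halves the evolutionary distance at which relatedness can be detected.

\section{Appendix: Renewal estimates and the stochastic heat equation}

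Let $\varphi_r$ be the centred normal density with variance $r$. The first lemma is a form of the two-dimensional renewal theorem \cite{Do}.

\begin{lemma}\label{green}
We have $G(i,j)\le Ci^{-1/2}$ for all $i\ge1$ and all $j$, and
$$\sup_j\Bigl|\mu\sigma\sqrt i\,G(i,j)-\varphi_1\Bigl(\frac{j-\rho i}{\sigma\sqrt i}\Bigr)\Bigr|\longrightarrow0\qquad(i\to\infty).$$
\end{lemma}

\begin{proof}
The differences of the possible steps generate $\mathbb Z^2$. Let $f$ be the centred normal density on $\R^2$ with the covariance of one step. The lattice local limit theorem \cite[Theorem 22.1]{BR} states that
\begin{equation}\label{llt}
\sup_z\Bigl(1+\frac{|z-k\bar\mu|^2}k\Bigr)\Bigl|k\,\bP(\tau_k=z)-f\Bigl(\frac{z-k\bar\mu}{\sqrt k}\Bigr)\Bigr|\longrightarrow0\qquad(k\to\infty).
\end{equation}
In particular, $\bP(\tau_k=(i,j))\le C/(k+(i-k\mu)^2)$. Now $G(i,j)=\sum_{k\le i}\bP(\tau_k=(i,j))$. The terms with $k\le i/(2\mu)$ add up to $O(1/i)$, and each of the others is at most $C/(i+(i-k\mu)^2)$. This proves the first bound. It also shows that the terms with $|i-k\mu|>M\sqrt i$ add up to at most $C/(M\sqrt i)+C/i$.

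By \eqref{llt}, the remaining terms form a Riemann sum, with an error that is uniform in $j$. Use the coordinates $i$ and $j-\rho i$, a change of variables with Jacobian one. As $k$ increases by one, the first coordinate of $(i,j)-k\bar\mu$ moves by $\mu$ and the second stays fixed. As $M\to\infty$, the sum therefore gives $1/\mu$ times the marginal normal density of the second coordinate. The variance of that density is $(i/\mu)\Var(\xi'-\rho\xi)=\sigma^2i$.
\end{proof}

\begin{lemma}\label{she}
The variables $\cZ_t$ have the following properties.
\begin{enumerate}
\item[(a)] As $t\to\infty$, the variable $(\ln\cZ_t+t/24)/(t/2)^{1/3}$ converges in distribution to the GUE Tracy--Widom law.
\item[(b)] For every $s>0$, we have $t^{-1}\ln E\cZ_t^s\to(s^3-s)/24$ as $t\to\infty$.
\item[(c)] There is a constant $C$ such that $E(\cZ_t^{2/t})^s\le C\,E\cZ_t^s$ for all $t>4$ and $s\in(0,1)$.
\end{enumerate}
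\end{lemma}

\begin{proof}
Part (a) is proved in \cite{ACQ}. Das and Tsai \cite{DT} prove that
$$t^{-1}\ln E\bigl[(u(2t,0)e^{t/12})^s\bigr]\longrightarrow s^3/12$$
for every $s>0$, which is (b).

For (c), let $u(r,x;r',y)\ge0$ be the fundamental solution of the stochastic heat equation. By \cite{AKQ2}, it depends only on the noise between times $r$ and $r'$, the ratio $u(r,x;r',y)/\varphi_{r'-r}(y-x)$ has the law of $\cZ_{r'-r}$, and
$$U:=u(0,0;t,0)=\iint u(0,0;2,x)\,u(2,x;t-2,y)\,u(t-2,y;t,0)\,dx\,dy.$$
Let $\mathcal G$ be generated by the noise between times $2$ and $t-2$. By scaling, $\sqrt{2\pi t}\,(U,E[U|\mathcal G])$ has the law of $(\cZ_t,\cZ_t^{2/t})$. Put $C_0=E\cZ_2^2<\infty$. The conditional Minkowski inequality gives
$$E[U^2|\mathcal G]^{1/2}\le C_0\iint\varphi_2(x)\,u(2,x;t-2,y)\,\varphi_2(y)\,dx\,dy=C_0\,E[U|\mathcal G].$$
By H\"older's inequality, $E[U|\mathcal G]^{2-s}\le E[U^s|\mathcal G]\,E[U^2|\mathcal G]^{1-s}$. Combining the two bounds yields $E[U|\mathcal G]^s\le C_0^2\,E[U^s|\mathcal G]$. Take expectations.
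\end{proof}

\end{document}
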